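# What Federated Averaging Preserves of Joint Group Fairness: An Exact Client Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server averages local models, and an average of fair models can be unfair. A natural remedy is to require that every $t$ of the $m$ local models be **jointly** independent of the sensitive attribute, a condition that the Kernel Hilbert-Schmidt Independence Criterion (KHSIC) can express. We determine what this guarantees. The first $t$ moments of the average agree across the $K$ demographic groups. Conversely, every bounded predictor with $t$ matching moments, on every population, is such an average if and only if

$$m\;\ge\;2t+1-\left\lfloor \frac{t}{2^{K-2}}\right\rfloor .$$

The local models do not see the sensitive attribute, may share a random seed, and have finite moments. We also show that for any $m>t$, such averages can reproduce an arbitrary bounded model on almost all of the population. On the positive side, we bound the KHSIC of the average by the disagreement among the clients, with the optimal exponent.

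## 1 Introduction

Group fairness asks that the output of a model carry no information about attributes such as race or sex. In federated learning (FL), the simplest way to pursue it is **local debiasing**: each client trains a fair model and the server averages the results. Arif et al. (2025) use the KHSIC as a fairness regularizer and study local debiasing as a baseline, `FairFed-Kernel`. They report that it falls short of the centralized trade-off between accuracy and fairness. Their algorithm `KFFL` spends additional communication to regularize the global model directly.

Local debiasing can fail because the clients hold different populations (Ezzeldin et al., 2023; Wang et al., 2023). It can also fail when they hold the same population, because the set of models with zero KHSIC is not convex. The distribution of an average depends on the joint distribution of the local models, which no single client controls.

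The KHSIC accepts vector arguments, so there is a hierarchy of requirements between individual and global fairness: ask that every $t$ local models together have zero KHSIC. At $t=1$ this is local debiasing, and at $t=m$ the average is exactly fair. **How much fairness does the average inherit at the levels in between?** To our knowledge this question has not been studied. Appendix A.1 discusses the closest work.

This paper makes three contributions.

- We show that the average inherits equality of its first $t$ moments across groups. For every $t$ and every number of groups, we find the exact number of clients from which it inherits nothing else (Theorem 1).
- We explain the threshold algebraically (Theorem 2). Below it, Newton's identity can force a further constraint on the average. At or above it, no polynomial identity can.
- We show that for $t<m$ joint fairness alone gives no bound on the usual fairness metrics, and that it gives a sharp bound on the KHSIC when the clients nearly agree (Corollary 1 and Theorem 3).

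## 2 Preliminaries

A **population** is a joint distribution of covariates $X$ and a sensitive attribute $S\in\{1,\dots,K\}$, where $K\ge2$ and every group has positive probability. A **local model** is a real function $f_i(X,U)$ with finite moments of all orders. The seed $U$ is uniform on $[0,1]$, independent of the data, and common to the clients. It can also be viewed as one uninformative covariate.

Let $q_s(X)=\Pr(S=s\mid X)-\Pr(S=s)$. For every integrable function $G$ of $(X,U)$,

$$\operatorname{Cov}(\mathbb 1\{S=s\},G)=\mathbb E[q_sG].\tag{1}$$

Since $\sum_s q_s=0$, the space $V=\operatorname{span}\{q_s\}\subset L^\infty$ has dimension at most $K-1$.

### 2.1 Notions of Group Fairness

A predictor satisfies **statistical parity** if it is independent of $S$. It satisfies **$t$-moment parity** if $\mathbb E[f^j\mid S=s]$ does not depend on $s$ for $j=1,\dots,t$.

Given feature maps $\Phi$ for outputs and $\Gamma$ for groups, the population KHSIC (Gretton et al., 2005) is

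$$\psi(f)=\big\|\mathbb E\big[(\Gamma(S)-\mathbb E\Gamma(S))\otimes\Phi(f)\big]\big\|^2 .$$

We take the kernel on groups to be strictly positive definite. With a Gaussian kernel on scalar or vector outputs, $\psi=0$ means statistical parity. With the polynomial kernel $(1+yy')^t$ on scalar outputs, it means $t$-moment parity.

### 2.2 Jointly Fair Local Models

**Definition 1** ($t$-wise fairness). Let $1\le t\le m$. Local models $f_1,\dots,f_m$ are *$t$-wise fair* if $(f_i)_{i\in I}$ is independent of $S$ for every set $I$ of $t$ clients. A predictor is an *$(m,t)$-average* if it equals $\frac1m\sum_i f_i$ almost surely for some $t$-wise fair family.

By the Cramér–Wold theorem, $t$-wise fairness says that every linear aggregate formed by a cohort of $t$ clients satisfies statistical parity. Unequal positive aggregation weights give the same class of averages, since each $f_i$ can be rescaled.

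**Definition 2** (Nondegeneracy). A bounded predictor $f$ is *nondegenerate* if $\sum_{j=0}^t v_jf^j=0$ almost surely, with $v_j\in V$, implies that every $v_j$ is zero.

## 3 Averaging Jointly Fair Models

Define

$$m^\star(K,t)=2t+1-\lfloor t/2^{K-2}\rfloor .$$

**Theorem 1.** *Let $K\ge2$ and $1\le t\le m$.*

1. *Every $(m,t)$-average satisfies $t$-moment parity.*
2. *If $m\ge m^\star(K,t)$, then on every population with $K$ groups, every bounded predictor $f(X)$ with $t$-moment parity is an $(m,t)$-average. For nondegenerate $f$, it suffices that $m>t$.*
3. *If $m<m^\star(K,t)$, then some population with $K$ groups and $m+2$ covariate values has a predictor that satisfies $t$-moment parity and is not an $(m,t)$-average.*

From $m^\star$ clients on, averaging therefore turns a Gaussian-kernel constraint on cohorts into exactly a polynomial-kernel constraint on the global model. Appendix A.2 contains the proof.

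| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K\ge6$ |
|---|---|---|---|---|---|
| $t=2$ | 3 | 4 | 5 | 5 | 5 |
| $t=3$ | 4 | 6 | 7 | 7 | 7 |
| $t=4$ | 5 | 7 | 8 | 9 | 9 |
| $t=8$ | 9 | 13 | 15 | 16 | 17 |

Table 1: Values of $m^\star(K,t)$.

With two groups, $m^\star=t+1$: even if every proper subset of the clients is jointly fair, only $m-1$ moments are protected. Each further group halves the distance to $2t+1$, rounding down. For example, take four pairwise fair clients. With two or three groups they protect only the mean and the variance, while with four groups they can impose more.

## 4 Polynomial Constraints on the Average

The main step is to rule out hidden polynomial consequences of $t$-wise fairness. Write the vector of local outputs as

$$\mathbf a=z\mathbf 1+\boldsymbol\eta,$$

where $z$ is its average and $\boldsymbol\eta$ lies in the zero-sum hyperplane $H\subset\mathbb R^m$. A polynomial in $\mathbf a$ is **$t$-local** if each of its monomials involves at most $t$ variables. Throughout, let

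$$d=2t+1-m .$$

Let $B$ be an $\mathbb R[z]$-module and let $V\subset B$ be a subspace of dimension at most $k$, where $k\ge1$. In the application, $B=L^\infty$, $z$ multiplies by $f$, and $k=K-1$. Define

$$A_l=V+zV+\dots+z^lV,\qquad \mathcal J=\operatorname{span}\{G(z\mathbf 1+\boldsymbol\eta)\,v:\ G\text{ is $t$-local},\ v\in V\},$$

with $A_l=0$ for $l<0$. Elements of $\mathcal J$ are polynomials in $\boldsymbol\eta$ with coefficients in $B$. By (1), $t$-wise fairness makes every element of $\mathcal J$ have mean zero, and $t$-moment parity does the same for $A_t$.

**Theorem 2.** *Suppose that either (i) $2^{k-1}d\le t$, or (ii) $m>t$ and $\dim A_t=(t+1)\dim V$. Then in every nonzero element of $\mathcal J$, the coefficients of highest degree in $\boldsymbol\eta$ belong to $A_t$.*

For $k=K-1$, condition (i) is exactly $m\ge m^\star$. The proof, in Appendix A.3, combines two lemmas.

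Let $p_j=\sum_i a_i^j$. The letter $\mu$ always denotes a partition, possibly empty, **whose parts are all at least 2**. We write $p_\mu=\prod_jp_{\mu_j}$, and $\ell(\mu)$ for the number of parts. The first lemma says that every relation among power sums contains long products.

**Lemma 1.** *Suppose that a finite sum $\sum c_{i,\mu}z^ip_\mu$ vanishes identically on $\mathbb R^m$ and that some $c_{0,\mu}\neq0$. Then for each $u\in\{0,\dots,m-1\}$ there is a nonzero $c_{i,\mu}$ with*

$$i\le u\qquad\text{and}\qquad 2\big(i+\ell(\mu)\big)\ge m+u .$$

For the second lemma, let $B$ be free with a finite basis $e_1,e_2,\dots$. Order the monomials $z^ie_b$ first by $b$ and then by $i$. The **level** $\theta(w)$ of a monomial $w$ is the least $l$ for which $w$ is the leading monomial of an element of $A_l$, or $\infty$ if there is none.

**Lemma 2.** *If $m$ consecutive monomials $w_u=z^{i_0+u}e_b$, $0\le u<m$, satisfy $2\theta(w_u)+1\le d+u$, then $m\le(2^k-1)d$.*

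Lemma 2 is the source of the power of two in $m^\star$. The lemmas are proved in Appendices A.4 and A.5.

## 5 Consequences for Kernel-Regularized Federated Learning

**Corollary 1.** *Let $m>t$ and $\varepsilon\in(0,1)$. On any population and for any bounded predictor $g(X)$, some $(m,t)$-average equals $g(X)$ with conditional probability at least $1-\varepsilon$ given $X$.*

The Kolmogorov–Smirnov disparity of this average is within $2\varepsilon$ of that of $g$. So are its statistical parity and equal opportunity gaps at every threshold.

Linear models already exhibit this behavior. Given a $t$-wise fair family, take $(f_1,\dots,f_m)$ as the covariate vector at every client, and give client $i$ the label $f_i$. The $i$-th coordinate vector has zero squared loss and zero KHSIC, so it minimizes that client's objective for every regularization weight. Averaging these parameters gives $\frac1m\sum_if_i$.

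Joint fairness does help when the local models are close to one another.

**Theorem 3.** *Let $\psi$ use a Gaussian kernel, let $f$ be the average of $t$-wise fair models, and put $\Delta=\frac1m\sum_i\mathbb E|f_i-f|^{t+1}$. Then $\psi(f)\le C\Delta^2$, where $C$ depends only on $t$ and the kernels. For every $m>t$, the exponent is optimal as $\Delta\to0$, already with two groups.*

Client disagreement of size $\delta$ thus leaves a KHSIC of order at most $\delta^{2t+2}$. Appendices A.6 and A.7 prove these two results.

## 6 Conclusions

Joint fairness of every $t$ clients protects $t$ moments of the federated average. It protects nothing more, on every population, exactly when there are at least $2t+1-\lfloor t/2^{K-2}\rfloor$ clients. A guarantee of statistical parity needs more information, such as a constraint on the global model, as in `KFFL`, or control of client disagreement.

**Limitations and Future Work**

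The results concern exact constraints on the population. They describe which averages are possible, and do not predict which ones a given training run reaches. The threshold is a worst case, and the obstructions for $t<m<m^\star$ occur only for degenerate predictors. Our local models are unbounded and use a seed. We have not determined the threshold for bounded or deterministic local models.

# A Appendix

## A.1 Related Works

Wang et al. (2023) and Hamman & Dutta (2024) compare the fairness of one model on local and global populations. We compare several models on one population. Dwork & Ilvento (2019) show that fairness can fail under composition. Petrulionyte et al. (2026) optimize 1-moment parity directly.

The case $t=1$ has close precedents, and we regard $t\ge2$ as the contribution of this paper. Delbaen & Majumdar (2022; 2024) expand a conditionally centered variable into a series of variables that are each independent of a given $\sigma$-algebra. A bounded mean-zero function on $[0,1]$ is a difference of two equidistributed functions (Kwapień, 1984; Ber et al., 2021). Mao et al. (2019) characterize the laws of sums of three or more uniform variables. These results constrain one summand at a time.

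For two groups, Definition 1 is the bounded indistinguishability of Bogdanov et al. (2016). For exchangeable bits, its equivalence with matching moments of the sum is the symmetrization argument of Minsky & Papert (1969). There the sum is an integer in $\{0,\dots,m\}$, and each group's distribution is chosen separately. Here the sum is a prescribed real predictor and the summands cannot see the group.

Our proofs use standard facts about power sums (Macdonald, 1995) and leading monomials. Eliminating terms of a functional equation by differentiation, as in Lemma 1, is a classical device (Kagan et al., 1973). Theorem 3 uses the higher-order jackknife of Schucany et al. (1971).

## A.2 Proof of Theorem 1

We first prove parts 1 and 3. For part 2 we add zero-sum noise to $f$, with a law that depends on $X$. There are three steps.

- Theorem 2 gives a formal moment generating function for the noise.
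- Krull's intersection theorem makes it convergent.
- A cutoff and a convolution turn it into a probability density.

*Proof.* **Matching moments.** For $j\le t$, the polynomial $z^j$ is $t$-local. Each of its monomials, evaluated at $(f_1,\dots,f_m)$, has the same mean in all groups. This proves part 1.

**Too few clients.** Let $m<m^\star$ and $k=K-1$, so that $2^{k-1}d\ge t+1$. Put

$$n_s=\min\{(2^{s-1}-1)d,\ m-t\},\qquad s=1,\dots,k .$$

Then $n_1=0$. Also $n_k=m-t$, because $(2^{k-1}-1)d\ge t+1-d=m-t$.

Let $X$ be uniform on $\{0,\dots,m+1\}$, let $f(X)=X$, and let $h(x)=(-1)^x\binom{m+1}{x}$. By the finite difference formula,

$$\mathbb E[h(X)X^j]=0\quad(0\le j\le m),\qquad \mathbb E[h(X)X^{m+1}]\ne0 .\tag{2}$$

For small $\gamma>0$, set $\Pr(S=s\mid X)=1/K+\gamma h(X)X^{n_s}$ for $s\le k$, and give group $K$ the remaining probability. By (2), $q_s=\gamma h(X)X^{n_s}$ for $s\le k$. Since $n_s+t\le m$, the predictor $f$ has $t$-moment parity.

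Suppose that $f$ is the average of $t$-wise fair models $\mathbf a=(f_1,\dots,f_m)$, so $z=X$. By (1),

$$\mathbb E[h(X)z^{n_s}G(\mathbf a)]=0\quad\text{for every $t$-local $G$ and every }s\le k.\tag{3}$$

The elementary symmetric polynomial of degree $m+1$ vanishes in $m$ variables. Newton's formula expands it in power sums, with coefficient $1/(m+1)!$ on $p_1^{m+1}$. Hence $z^{m+1}$ is a linear combination of terms $z^ip_\mu$ with $\mu\ne\emptyset$ and $i+2\ell(\mu)\le m+1$.

For such a term, take the largest $s$ with $n_s\le i$. We claim that $i+\ell(\mu)\le t+n_s$. If $n_s=m-t$, this follows from $\ell(\mu)\ge1$. Otherwise $s<k$ and $i<n_{s+1}\le2n_s+d$, so

$$2(i+\ell(\mu))\le m+1+i\le m+2n_s+d=2(t+n_s)+1 ,$$

and the claim follows by integrality.

Thus $z^{i-n_s}p_\mu$ is $t$-local, and (3) gives $\mathbb E[h(X)z^ip_\mu]=0$ for every term. Summing gives $\mathbb E[h(X)X^{m+1}]=0$, contrary to (2). This proves part 3.

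**A formal solution.** Assume either hypothesis of part 2. Then $m>t$, and Theorem 2 applies to $B=L^\infty$ with $z$ acting as multiplication by $f$. Let $\phi_1,\dots,\phi_n$ be an $L^2$-orthonormal basis of $A_t$, with bounded representatives, and let $\phi_0=1$.

Consider the linear map that sends $Z\in\mathcal J$ to the polynomials $\mathbb E[\phi_jZ(\boldsymbol\eta)]$, $1\le j\le n$, taken modulo constants. Let $Z\neq0$ be in its kernel. If $Z$ had positive degree, its highest coefficients would lie in $A_t$ by Theorem 2 and would also be orthogonal to $A_t$, which is impossible. So $Z$ is constant and lies in $A_t$. Moment parity then gives $\mathbb EZ=0$.

The functional $Z\mapsto-\mathbb E[Z(\mathbf 0)]$ therefore factors through this map. Extending linearly, we obtain linear functionals $L_j$ on the polynomials in $\boldsymbol\eta$, with $L_j(1)=0$, such that

$$\mathbb E[Z(\mathbf 0)]+\sum_{j=1}^nL_j\big(\mathbb E[\phi_jZ]\big)=0\qquad(Z\in\mathcal J).\tag{4}$$

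Define formal power series on $H$ by $c_0=1$ and $c_j(\boldsymbol\zeta)=L_j(e^{\boldsymbol\zeta\cdot\boldsymbol\eta})$. Define entire functions $b_{j,s}(\tau)=\mathbb E[\phi_jq_se^{\tau f}]$. Let $\Pi$ be the orthogonal projection onto $H$, so that

$$\boldsymbol\xi\cdot\mathbf a=(\mathbf 1\cdot\boldsymbol\xi)z+(\Pi\boldsymbol\xi)\cdot\boldsymbol\eta .$$

For a set $I$ of $t$ clients, let $\mathbb R^I$ be the vectors supported on $I$. Every Taylor coefficient of $q_se^{\boldsymbol\xi\cdot\mathbf a}$ in $\boldsymbol\xi\in\mathbb R^I$ lies in $\mathcal J$. So (4) yields the formal identities

$$\sum_{j=0}^nc_j(\Pi\boldsymbol\xi)\,b_{j,s}(\mathbf 1\cdot\boldsymbol\xi)=0\qquad(\boldsymbol\xi\in\mathbb R^I,\ |I|=t,\ 1\le s\le K).\tag{5}$$

**A convergent solution.** The convergent real power series on $H$ form a Noetherian local ring $\mathcal O$, with maximal ideal $\mathfrak m$. Krull's intersection theorem says that $\bigcap_l(N+\mathfrak m^lM)=N$ for every submodule $N$ of a finitely generated $\mathcal O$-module $M$ (Atiyah & Macdonald, 1969, Corollary 10.19, applied to $M/N$).

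Since $t<m$, the map $\Pi$ is injective on $\mathbb R^I$. Composition with $\Pi$ therefore makes the ring $\mathcal O_I$ of convergent series on $\mathbb R^I$ a quotient of $\mathcal O$. Take $M=\bigoplus_{I,s}\mathcal O_I$, let $\mathbf b_j\in M$ have components $b_{j,s}(\mathbf 1\cdot\boldsymbol\xi)$, and let $N=\sum_{j\ge1}\mathfrak m\,\mathbf b_j$.

Truncating the series $c_j$ in (5) shows that $\mathbf b_0\in N+\mathfrak m^lM$ for all $l$. Hence $\mathbf b_0\in N$. We may therefore take the $c_j$ in (5) to converge on a complex ball about $\mathbf 0$, with $c_0=1$ and $c_j(\mathbf 0)=0$ for $j\ge1$. By the identity theorem, (5) holds for all complex $\boldsymbol\xi$ supported on $I$ with $\Pi\boldsymbol\xi$ in this ball.

**Positivity.** Let $\chi$ be a real, even, smooth function on $H$, compactly supported in the ball, with $\chi(\mathbf 0)=1$. Define real Schwartz functions $\nu_j$ on $H$ by

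$$\int e^{\mathrm i\boldsymbol\zeta\cdot\boldsymbol\eta}\nu_j(\boldsymbol\eta)\,d\boldsymbol\eta=\chi(\boldsymbol\zeta)\,c_j(\mathrm i\boldsymbol\zeta).$$

For each $x$, the function $\nu^x=\sum_{j=0}^n\phi_j(x)\nu_j$ has integral 1 and satisfies $|\nu^x|\le W:=\sum_j\|\phi_j\|_\infty|\nu_j|$.

All moments of $W$ are finite. We can therefore choose $R_l\ge2^l$ successively so large that every partial product $\Omega'$ of

$$\Omega(\boldsymbol\eta)=\prod_{l\ge1}\big(1+\|\boldsymbol\eta\|/R_l\big)$$

satisfies $\int(\Omega'-1)W<\frac12$. By monotone convergence, $\int(\Omega-1)W\le\frac12$.

The function $\Omega$ grows faster than every polynomial, so the probability density $\rho\propto1/\Omega$ has finite moments of all orders. Since $\Omega(\boldsymbol\eta+\boldsymbol\eta')\le\Omega(\boldsymbol\eta)\Omega(\boldsymbol\eta')$,

$$|\rho(\boldsymbol\eta-\boldsymbol\eta')-\rho(\boldsymbol\eta)|\le(\Omega(\boldsymbol\eta')-1)\,\rho(\boldsymbol\eta).$$

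It follows that $\frac12\rho\le\rho*\nu^x\le\frac32\rho$. Hence $\rho*\nu^x$ is a probability density whose moments are bounded uniformly in $x$.

**The local models.** Use the seed to draw $\boldsymbol\eta$ from $\rho*\nu^X$, and set $f_i=f(X)+\eta_i$. These models have finite moments and average to $f$. For $\boldsymbol\xi\in\mathbb R^I$ and $\boldsymbol\zeta=\Pi\boldsymbol\xi$,

$$\mathbb E\Big[q_s\,e^{\mathrm i\sum_i\xi_if_i}\Big]=\hat\rho(\boldsymbol\zeta)\,\chi(\boldsymbol\zeta)\sum_{j=0}^nc_j(\mathrm i\boldsymbol\zeta)\,b_{j,s}(\mathrm i\,\mathbf 1\cdot\boldsymbol\xi)=0 ,$$

by (5) on the support of $\chi$ and trivially elsewhere. By (1), the characteristic function of $(f_i)_{i\in I}$ is the same in every group. This proves part 2. $\square$

## A.3 Proof of Theorem 2

*Proof.* Derivatives in directions of $H$ commute with $z$ and preserve $t$-locality, so they preserve $\mathcal J$. Each highest coefficient of an element of $\mathcal J$ is obtained by such derivatives. For any given module, the conclusion is therefore equivalent to the statement that **every constant element of $\mathcal J$ lies in $A_t$**.

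**Free modules.** Let $B$ be free of finite rank, and suppose that a constant $y\in\mathcal J$ is not in $A_t$. Average its representation over all permutations of $\mathbf a$. By inclusion–exclusion over coinciding indices, a symmetric $t$-local polynomial is a linear combination of products of at most $t$ power sums. After moving $y$ to the other side, we obtain

$$\sum_\mu p_\mu\,y_\mu=0,\qquad y_\emptyset\ne0,\qquad y_\mu\in A_{t-\ell(\mu)}\ \text{ for }\mu\ne\emptyset .$$

Let $e_b$ be the last basis vector that occurs in any $y_\mu$. The $e_b$-coordinate of this equation is a nontrivial relation among the products $z^ip_\mu$. Its terms of highest total degree in $\mathbf a$ form a relation on their own. For each such term $z^ip_\mu$, the leading monomial of $y_\mu$ is $z^ie_b$.

Let $i_0$ be the least exponent of $z$ among these terms. Divide the relation by $z^{i_0}$ and apply Lemma 1. For each $u<m$ we obtain $i\le u$ and $\mu$ such that $y_\mu$ has leading monomial $z^{i_0+i}e_b$ and $2(i+\ell(\mu))\ge m+u$. This inequality forces $\mu\neq\emptyset$.

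So $w_u=z^{i_0+u}e_b$ is the leading monomial of $z^{u-i}y_\mu\in A_{t-\ell(\mu)+u-i}$. Consequently

$$2\theta(w_u)+1\le 2t+2u-(m+u)+1=d+u\qquad(0\le u<m).\tag{6}$$

Lemma 2 gives $2t+1=m+d\le2^kd$, which contradicts (i). The theorem therefore holds under (i) for free modules of finite rank.

**General modules under (i).** Let $A'=\{y\in A_t:zy\in A_t\}$ and write $A_t=A'\oplus E_0$. Form

$$\widetilde B=A_t\oplus E_1\oplus E_2\oplus\cdots,$$

where each $E_j$ is a copy of $E_0$. Let $z$ act on $A'$ as it does in $B$, and let it shift $E_j$ to $E_{j+1}$ for $j\ge0$. The module $\widetilde B$ is finitely generated. Since $A_{t-1}\subset A'$, the subspace $V$ generates the same $A_t$ in $\widetilde B$ as in $B$. The identity on $A_t$ extends to a module map $\widetilde B\to B$.

If $y\notin A_t$ has its last nonzero component in $E_j$, then $P(z)y$ has a nonzero component in $E_{j+\deg P}$ for every polynomial $P\ne0$. Hence the torsion submodule $T$ of $\widetilde B$ lies in $A_t$. The quotient $\widetilde B/T$ is free of finite rank, so every constant element of $\mathcal J$, formed in $\widetilde B$, lies in $A_t+T=A_t$. The theorem thus holds for $\widetilde B$.

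Every element of $\mathcal J$ formed in $B$ lifts to one formed in $\widetilde B$. The highest coefficients of the lift lie in $A_t$, on which the map to $B$ is the identity. They are therefore the highest coefficients of the original element.

**General modules under (ii).** Take the free module $\widetilde B=\mathbb R[z]\otimes V$, with a basis chosen from $V$. By (ii), its map to $B$ is injective on $A_t$, so it again suffices to treat $\widetilde B$. There the monomial $z^ie_b$ has level $i$. If the conclusion failed, (6) at $u=m-1$ would give $2m-1\le d+m-1=2t$, contradicting $m>t$. $\square$

## A.4 Proof of Lemma 1

*Proof.* Let $G$ be the sum of the terms with $i\le u$. As a polynomial in $\mathbf a$, it is divisible by $z^{u+1}$. Let $n$ be the largest value of $i+\ell(\mu)$ among its terms with nonzero coefficient, so that $G$ is $n$-local. Suppose that $2n<m+u$.

Put $j=\min(u,n)$ and $r=n-j$. Whether $j=u$ or $j=n$, we have $n+r+1=2n-j+1\le m$. We can therefore choose distinct variables $y_1,\dots,y_{n+1},y'_1,\dots,y'_r$ among the $a_i$. Let

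$$D=\prod_{h=1}^r(\partial_{y_h}-\partial_{y'_h}).$$

**$DG$ is zero.** Since $G$ is $n$-local, $\partial_{y_{r+1}}\cdots\partial_{y_{n+1}}DG=0$. The operator $D$ commutes with multiplication by $z$. So if $DG\neq0$, then $DG=z^eQ$ with $z\nmid Q$ and $e\ge u+1\ge j+1$. Applying the $j+1$ derivatives above gives

$$m^{-j-1}\,e(e-1)\cdots(e-j)\,z^{e-j-1}Q$$

plus a multiple of $z^{e-j}$. This is nonzero, so we must have $DG=0$.

**$DG$ is not zero.** Only terms with $i+\ell(\mu)=n$ contribute to $F=\partial_{y_1}\cdots\partial_{y_n}G$. For such a term, the derivative of $z^ip_\mu$ is a positive multiple of the monomial symmetric polynomial in $y_1,\dots,y_n$ with nonzero exponents $\mu_1-1,\dots,\mu_{\ell(\mu)}-1$. Different terms have different $\mu$, so they do not cancel. Each has $\ell(\mu)=n-i\ge r$. Hence $F$ contains a monomial divisible by $y_1\cdots y_r$.

By the symmetry of $G$, the polynomial $\partial_{y_{r+1}}\cdots\partial_{y_n}DG$ is a signed sum of copies of $F$. In each copy, a subset of $y_1,\dots,y_r$ is replaced by the corresponding primed variables. The monomial just found occurs only in the copy with no replacement. Thus $DG\neq0$, a contradiction. $\square$

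## A.5 Proof of Lemma 2

*Proof.* Taking $u=0$ shows that $d\ge1$.

**Chains of leading monomials.** Let $\mathcal D_l$ be the set of monomials of level $l$, and let $B_{\le w}$ be the span of the monomials up to $w$. The number of elements of $\mathcal D_l$ greater than $w$ is the dimension of

$$Q(l,w)=(A_l+B_{\le w})/(A_{l-1}+B_{\le w}).$$

For $l\ge0$ we have $A_{l+1}=A_l+zA_l$, so multiplication by $z$ induces a surjection $Q(l,w)\to Q(l+1,zw)$. It also maps $A_l/A_{l-1}$ onto $A_{l+1}/A_l$, so $k\ge|\mathcal D_0|\ge|\mathcal D_1|\ge\cdots$.

Let $\pi_j(l)$ be the $j$-th largest element of $\mathcal D_l$, when it exists. The sequences $\pi_j(0),\pi_j(1),\dots$ partition the monomials of finite level into at most $k$ *chains*. The first surjection, with $w=\pi_j(l)$, gives

$$\pi_j(l+1)\le z\,\pi_j(l).$$

Since $zw$ is the immediate successor of $w$, a chain cannot move from below a monomial to above it without visiting it.

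**Counting.** Consider the chains that meet the window $\{w_0,\dots,w_{m-1}\}$. Renumber them so that their last visits to it are $w_{u_1},\dots,w_{u_r}$, with $u_1<\dots<u_r$ and $r\le k$. Let $N_j$ be the number of window monomials on the first $j$ chains, with $N_0=0$.

A chain numbered higher than $j$ cannot visit any of $w_0,\dots,w_{u_j}$. To reach its last window monomial it would have to visit $w_{u_j}$, which belongs to chain $j$. Hence $u_j+1\le N_j$.

Chain $j$ visits the window only at levels $0,\dots,\theta(w_{u_j})$. Therefore

$$2(N_j-N_{j-1})\le2\theta(w_{u_j})+2\le d+u_j+1\le d+N_j .$$

This gives $N_j\le2N_{j-1}+d$, and so $m=N_r\le(2^k-1)d$. $\square$

## A.6 Proof of Corollary 1

*Proof.* Let $P_0,\dots,P_t$ be the Lagrange polynomials for the nodes $0,R,\dots,tR$. As $R\to\infty$, $P_l(g(X))\to\mathbb 1\{l=0\}$ uniformly. Put $\alpha_l=(1-\varepsilon)\mathbb 1\{l=0\}+\varepsilon/(2t+2)$. Given $X$, let $f$ equal

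- $g(X)$, with probability $1-\varepsilon$;
- an independent uniform point of $[0,1]$, with probability $\varepsilon/2$;
- $lR$, with probability $\alpha_l-(1-\varepsilon)P_l(g(X))$, for $l=0,\dots,t$.

These probabilities sum to 1 and are nonnegative for large $R$. By interpolation, for $j\le t$,

$$\mathbb E[f^j\mid X]=\frac{\varepsilon}{2(j+1)}+\sum_l\alpha_l(lR)^j .$$

This is constant, so $f$ has $t$-moment parity.

Append the randomness used here to the covariates, which leaves $V$ unchanged. If $\sum_{j\le t}v_j(X)f^j=0$ almost surely, then for almost every $X$ the polynomial with coefficients $v_j(X)$ vanishes almost everywhere on $[0,1]$. So every $v_j$ is zero and $f$ is nondegenerate. Part 2 of Theorem 1 now applies with a second independent seed, and both seeds can be generated from $U$. $\square$

## A.7 Proof of Theorem 3

*Proof.* **Upper bound.** For $j=1,\dots,t$, let $Y_j$ be the mean of $j$ local models drawn uniformly with replacement. By $t$-wise fairness, $Y_j$ is independent of $S$. By the finite difference formula, the weights $\beta_j=(-1)^{t-j}j^t/(j!\,(t-j)!)$ satisfy

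$$\sum_{j=1}^t\beta_j\,j^{-l}=\mathbb 1\{l=0\}\qquad(0\le l\le t-1).$$

Given $(X,U)$, the variable $Y_j-f$ is a mean of $j$ centered i.i.d. variables. For $1\le e\le t$, its $e$-th moment is therefore a linear combination of $j^{-1},\dots,j^{-(e-1)}$ with coefficients independent of $j$. The weights $\beta_j$ annihilate all of these moments.

The Gaussian feature map is smooth, and each of its derivatives has constant norm. Taylor's theorem about $f$ and Jensen's inequality give

$$\Big\|\sum_j\beta_j\,\mathbb E[\Phi(Y_j)\mid X,U]-\Phi(f)\Big\|\le\frac{C'}{m}\sum_i|f_i-f|^{t+1}.$$

Tensor the vector on the left with the bounded vector $\Gamma(S)-\mathbb E\Gamma(S)$ and take expectations. The terms containing $Y_j$ vanish, which leaves $\psi(f)\le C\Delta^2$.

**Optimality.** Use the population of Appendix A.2 built for $K=2$ and $m=t$. Its predictor $f$ has $t$ matching moments and unequal moments of order $t+1$. By Theorem 1, it is an $(m,t)$-average for every $m>t$.

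Multiply all local models by $\delta$. Then $\Delta$ is proportional to $\delta^{t+1}$. By Taylor's theorem, the vector in the definition of $\psi(\delta f)$ is

$$\frac{\delta^{t+1}}{(t+1)!}\,\mathbb E\big[(\Gamma(S)-\mathbb E\Gamma(S))f^{t+1}\big]\otimes\Phi^{(t+1)}(0)+O(\delta^{t+2}).$$

The leading term is nonzero, so $\psi(\delta f)$ has exact order $\Delta^2$. $\square$
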